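# How Tractable Is Optimistic Parameter Search for the Multinomial Logit Contextual Bandit?

Claude

*Autonomous unpublished manuscript*

## Abstract

In each round, the CB-MNL algorithm of Agrawal, Tulabandhula and Avadhanula selects one optimistic parameter from a confidence set and offers the best assortment for it. They proposed a convex relaxation of the set to make this step tractable. We ask how hard the step is, and whether any relaxation makes it easy at no cost in regret. Consider $N$ items, $d$ attributes and assortments of size $K$. Over the convex likelihood set, the step is NP-hard to approximate within $K^{1-\varepsilon}$, even for a fixed assortment, while a factor $K$ is achievable. Over an ellipsoid it remains NP-hard, but has a quasi-polynomial approximation scheme whose exponent depends on neither $d$ nor the curvature constant $\kappa$. Finally, we construct a polytope containing the likelihood set over which the step is solved exactly by polynomially many static assortment optimizations. The resulting regret has leading term $O(d\sqrt T\log T)$, with $\kappa$ only in an additive term. The classical polytope relaxation loses a factor $\sqrt d$. We show that the necessary loss with $m$ vertices is $\sqrt{\min\{d,\log N\}/\log m}$, up to a logarithm of the horizon.

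## 1. Introduction

A retailer with room to display $K$ of its $N$ products must learn from purchases which ones to show. In the multinomial logit (MNL) contextual bandit, the utility of a product is linear in its $d$ attributes, with an unknown coefficient vector $\theta_*$. A natural policy is *optimistic parameter search*. It keeps a confidence set $\mathcal C$ for $\theta_*$ and plays

$$
(Q_t,\theta_t)\in\arg\max\{\mathrm{Rev}_t(Q,\theta):\ Q\text{ feasible},\ \theta\in\mathcal C\},\tag{1}
$$

where $\mathrm{Rev}_t$ is the expected revenue. Agrawal, Tulabandhula and Avadhanula (2023) call this policy CB-MNL. Their goal is regret $\tilde O(d\sqrt T+\kappa d^2)$, in which the possibly huge curvature constant $\kappa$ does not multiply $\sqrt T$. For tractability, they take $\mathcal C$ to be a sublevel set $E_t$ of the log-loss, which is convex.

Convexity of $\mathcal C$ does not settle the matter. With equal prices, revenue increases with $\sum_{i\in Q}e^{x_i^\top\theta}$, so (1) *maximizes* a convex function. We therefore ask: **for which confidence sets can (1) be solved efficiently, and does one of them preserve the regret?**

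### 1.1 Related literature

Faury et al. (2020) moved $\kappa$ out of the leading term for logistic bandits, and Abeille et al. (2021) introduced the convex relaxation there. With $K=1$, it does reduce (1) to $N$ convex programs.

For larger $K$, efficient optimistic algorithms give up the single parameter and inflate each item's utility separately (Oh and Iyengar, 2021; Lee and Oh, 2024, 2025; see also Perivier and Goyal, 2022). The best worst-case leading term obtained this way is $O(d\sqrt T\log T)$ (Lee and Oh, 2025). An elimination method of Zhang et al. (2026) attains $\tilde O(\sqrt{dT\log N})$.

The known efficient methods that keep a single parameter pay for it. In linear bandits, Dani et al. (2008) enclose the confidence ellipsoid in a cross-polytope and lose a factor $\sqrt d$. Thompson sampling loses $\sqrt{\min\{d,\log N\}}$ (Agrawal and Goyal, 2013), and Ash et al. (2022) have a similar loss with maxima of random perturbations. For MNL bandits, the worst-case Thompson sampling bound of Oh and Iyengar (2019) is $\tilde O(d^{3/2}\sqrt T)$ times a curvature factor.

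### 1.2 On the use of a single parameter

A single parameter lets the retailer reuse its static optimizer unchanged. Suppose a sofa consists of a frame, a fabric and a set of legs. Attributes add over components, prices are equal, and no component may appear in two displayed sofas. For any $\theta$, the best assortment is found by sorting the three lists and matching them in order. With an arbitrary weight for each sofa, the same problem is weighted three-dimensional matching. Item-wise bonuses thus remove the structure on which the optimizer relies.

### 1.3 Contributions

We determine how the cost of (1) depends on the shape of $\mathcal C$.

| Set $\mathcal C$ | Achievable | Impossible |
|---|---|---|
| Likelihood set (Theorem 7) | Factor $K$ in polynomial time | Factor $K^{1-\varepsilon}$, unless P = NP |
| Ellipsoid (Theorem 8) | Factor $K^{\varepsilon}$ in polynomial time; $1+\varepsilon$ in quasi-polynomial time | Exact solution, unless P = NP |
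| Polytope containing $E_t$ (Theorems 3 and 6) | Exact solution in polynomial time, with constant loss in regret | A better trade-off between vertices and regret, up to $\sqrt{\log T}$ |

To our knowledge, the last row gives the first polynomial-time single-parameter policy whose worst-case leading term matches the best item-wise bound. It rests on the fact that regret depends on a confidence set only through the $N$ item utilities. A polytope can be far larger than $E_t$ and still be narrow in those $N$ directions.

### 1.4 Comparison with notable prior works

**Comparison with Agrawal et al. (2023).** Their relaxation does not make (1) tractable unless P = NP. A different relaxation achieves the tractability and the regret they aimed for. Lee and Oh (2024) report errors in their regret analysis, and we use none of its lemmas.

**Comparison with Dani et al. (2008).** They show that ellipsoidal optimism is hard for linear bandits on general polytopes, and they introduce vertex enumeration. We replace their coordinate axes by randomly rotated blocks of logarithmic dimension. Approximating a ball by nets on such blocks goes back to Kochol (1994) and Brieden et al. (2001). On its own, it still loses $\sqrt{d/\log d}$.

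**Comparison with Chen et al. (2020).** They attach a bonus to the whole assortment. Their polynomial-time approximation of that bonus loses a factor $\sqrt d$.

**Comparison with geometric optimization.** Our ellipsoid schemes use Maurey's sampling argument (Pisier, 1981). Applied directly, it gives an exponent that grows with the size of the ellipsoid. We remove this dependence through an entropy bound that holds at the optimum. Lee et al. (2021) give a quasi-polynomial scheme, by other means, for the related problem of finding the mode of a Gaussian kernel density. Our ellipsoid hardness proof adapts the Max-Cut reduction for longest vector sums (Shenmaier, 2020).

## 2. Preliminaries

### 2.1 Notations

We write $\|x\|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$. The unit ball is $\mathbb B$, and $C$ denotes an absolute constant. As usual in this literature, algorithms use real arithmetic and solve convex programs exactly. Our reductions have inverse-polynomial gaps, so rounding their data is harmless.

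### 2.2 Model setting

In round $t\le T$, the learner sees attributes $x_{t,i}\in\mathbb R^d$ and prices $p_{t,i}\in[0,1]$ for $i\in[N]$. It also sees a family $\mathcal A_t$ of assortments of size at most $K\le N$, closed under taking subsets. All of these may depend on the past.

Index $0$ denotes no purchase, with $x_{t,0}=0$. When $Q$ is offered, the consumer chooses $i\in Q\cup\{0\}$ with probability $\mu_i(Q,\theta_*)$, where

$$
\mu_i(Q,\theta)=\frac{e^{x_{t,i}^\top\theta}}{1+\sum_{j\in Q}e^{x_{t,j}^\top\theta}},\qquad
\mathrm{Rev}_t(Q,\theta)=\sum_{i\in Q}p_{t,i}\,\mu_i(Q,\theta).
$$

The regret is $\mathbf R_T=\sum_t r_t$, with $r_t=\max_{Q\in\mathcal A_t}\mathrm{Rev}_t(Q,\theta_*)-\mathrm{Rev}_t(Q_t,\theta_*)$.

A *solver call* takes $\theta\in\mathbb R^d$ and returns a maximizer of $\mathrm{Rev}_t(\cdot,\theta)$. In the *standard case*, studied by Agrawal et al. (2023), all prices equal one and all sets of size at most $K$ are feasible. A solver call then selects the top $K$ utilities. All our lower bounds hold in the standard case.

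### 2.3 Assumptions

**Assumption 1.** $\|x_{t,i}\|\le1$ and $\theta_*\in\Theta=S\mathbb B$, for a known $S\ge1$.

**Assumption 2.** $\mu_i(Q,\theta_*)(1-\mu_i(Q,\theta_*))\ge1/\kappa$ in every round, for all feasible $Q$ and $i\in Q$.

The learner need not know $\kappa$. We use Assumption 2 only for singletons, where it gives $e^{x_{t,i}^\top\theta_*}\ge1/\kappa$.

### 2.4 Maximum likelihood estimate

Let $i_s$ be the choice in round $s$. Define

$$
\mathcal L_t(\theta)=-\sum_{s<t}\log\mu_{i_s}(Q_s,\theta),\qquad \hat\theta_t\in\arg\min_{\theta\in\Theta}\mathcal L_t(\theta).
$$

The Hessian of the round-$s$ loss is the covariance matrix

$$
F_s(\theta)=\sum_{i\in Q_s\cup\{0\}}\mu_i\,(x_{s,i}-\bar x)(x_{s,i}-\bar x)^\top ,
$$

where $\mu_i=\mu_i(Q_s,\theta)$ and $\bar x=\sum_i\mu_ix_{s,i}$.

### 2.5 Confidence sets

We use the likelihood set in the unregularized form of Lee, Yun and Jun (2024):

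$$
E_t=\{\theta\in\Theta:\mathcal L_t(\theta)\le\mathcal L_t(\hat\theta_t)+\beta\},\qquad
\beta=2\big(1+d\log(4ST)+\log(1/\delta)\big).
$$

Call a past round $s$ *settled at time $t$* if $|x_{s,i}^\top(\theta-\hat\theta_t)|\le1$ for all $i\in Q_s$ and $\theta\in E_t$. This is decided by $2K$ convex programs. Put

$$
V_t=S^{-2}I+\sum_{s<t\text{ settled at }t}F_s(\hat\theta_t),\qquad
G_t=S^{-2}I+\sum_{s<t}F_s(\theta_*),
$$

and let $\gamma=5\sqrt\beta$ and $\gamma'=13S\sqrt\beta$. The matrix $G_t$ is used only in the analysis.

**Lemma 1.**

(a) With probability at least $1-\delta$, $\mathcal L_t(\theta_*)\le\mathcal L_t(\hat\theta_t)+\beta/2$ for all $t\le T$.

(b) Every $\theta\in E_t$ satisfies $\|\theta-\hat\theta_t\|_{V_t}\le\gamma$.

(c) If $\theta_*\in E_t$, then every $\theta\in E_t$ satisfies $\|\theta-\theta_*\|_{G_t}\le\gamma'$.

## 3. Algorithm

Fix $k\in[d]$. Split the coordinates into $B=\lceil d/k\rceil$ blocks of size at most $k$, with coordinate projections $P_1,\dots,P_B$. Define

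$$
\mathcal Z_k=\Big\{\sqrt{B/k}\;z:\ z\in\mathbb Z^d\text{ is supported on one block},\ \|z\|\le2\sqrt k\Big\},
$$

$$
\ell=\log(2Nd),\qquad \rho=7\sqrt{1+\min\{d,\ell\}/k}.
$$

**Lemma 2.** We have $|\mathcal Z_k|\le d\,11^k$ and $\mathbb B\subseteq\operatorname{conv}\mathcal Z_k$. For any $u_1,\dots,u_N\in\mathbb R^d$, a uniformly random orthogonal matrix $U$ satisfies, with probability at least $1/2$,

$$
|u_i^\top Uz|\le\rho\|u_i\|\qquad\text{for all }i\in[N],\ z\in\mathcal Z_k.\tag{2}
$$

**Algorithm 1 (Poly-MNL).** In each round $t$:

1. Compute $\hat\theta_t$ and $V_t$, and set $u_i=V_t^{-1/2}x_{t,i}$.
2. Draw random orthogonal matrices $U$ until (2) holds.
3. Call the solver at each point $\hat\theta_t+\gamma V_t^{-1/2}Uz$, for $z\in\mathcal Z_k$.
4. Let $(Q_t,\theta_t)$ be the pair with the largest revenue, and offer $Q_t$.

Let $\Pi_t$ be the convex hull of the points in step 3. Lemmas 1(b) and 2 give

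$$
E_t\subseteq\Pi_t,\qquad |x_{t,i}^\top(\theta-\hat\theta_t)|\le\rho\gamma\|x_{t,i}\|_{V_t^{-1}}\quad\text{for all }\theta\in\Pi_t,\ i\in[N].\tag{3}
$$

**Remark 1 (The search is exact).** Step 4 solves (1) for $\mathcal C=\Pi_t$. To see this, let $\tau=\mathrm{Rev}_t(Q_t,\theta_t)$. The inequality $\mathrm{Rev}_t(Q,\theta)\le\tau$ is equivalent to

$$
\sum_{i\in Q}(p_{t,i}-\tau)e^{x_{t,i}^\top\theta}\le\tau .
$$

Since $\mathcal A_t$ is closed under subsets, it suffices to check assortments whose prices all exceed $\tau$. For these, the left side is convex in $\theta$. The inequality holds at the points of step 3, and hence throughout $\Pi_t$.

## 4. Main results

**Theorem 3.** Poly-MNL makes at most $d\,11^k$ solver calls per round. With probability at least $1-\delta$,

$$
\mathbf R_T\le C\rho\beta\sqrt T+C\kappa(S^2+\rho^2)\beta^2 .
$$

**Corollary 4.** Fix $\eta\in(0,1]$, let $T\ge2$, and take $k=\min\{d,\lceil\eta\ell\rceil\}$. Each round uses at most $11d(2Nd)^{2.4\eta}$ solver calls and expected polynomial additional time. With probability at least $1-\delta$,

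$$
\mathbf R_T=O\Big(\eta^{-1/2}d\sqrt T\log\frac{ST}\delta+\kappa\,(S^2+\eta^{-1})\,d^2\log^2\frac{ST}\delta\Big).
$$

This bound contains neither $N$ nor $K$. We outline the arguments below and give the proofs in the Appendix.

### 4.1 Bounds on prediction error

Write $F_t=F_t(\theta_*)$. Optimism bounds regret by the prediction error at $\theta_t$, which we compare with the information gained in the round.

**Lemma 5.** Suppose $\theta_*\in\Pi_t$. Let $M\succ0$, $g\ge1$ and $\phi=\min\{1,\operatorname{tr}(M^{-1}F_t)\}$.

(a) If $g\|x_{t,i}\|_{M^{-1}}>1$ for some $i\in Q_t$, then $r_t\le2\kappa g^2\phi$.

(b) If $|x_{t,i}^\top(\theta_t-\theta_*)|\le g\|x_{t,i}\|_{M^{-1}}\le1$ for all $i\in Q_t$, then $r_t\le g\sqrt{2e\phi}$.

The lemma constrains $\theta_t$ only through the offered utilities. This is why (3) suffices, although $\theta_t$ may lie far outside $E_t$. Theorem 3 follows by summing with two elliptical potentials.

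### 4.2 The number of vertices

**Theorem 6.** Let $K=S=1$, $d\ge6$, $1\le k\le d-1$, $m\ge2$ and $T\ge4\beta d^2$. There is an instance with a fixed catalogue of at most $d\,11^k$ items and $\kappa\le6$ with the following property. Suppose a policy solves (1) in every round over some polytope that contains $E_t$ and has at most $m$ vertices. Then, with probability at least $1-\delta$,

$$
\mathbf R_T\ge\frac1{96}\sqrt{\frac{\beta d\,Tk}{\log m}} .
$$

The polytopes may be random and may depend on the catalogue and the history.

To compare the bounds, suppose $m,N\ge(11d)^2$ and $\log m\le\min\{d,\log N\}$. Take $k=\min\{d,\lfloor\log_{11}(m/d)\rfloor\}$ in Theorem 3, and $k=\min\{d-1,\lfloor\log_{11}(N/d)\rfloor\}$ in Theorem 6. The two leading terms then agree within a factor $O(\sqrt{\beta/d})$. Up to logarithms of $T/\delta$, both equal

$$
d\sqrt T\cdot\sqrt{\frac{\min\{d,\log N\}}{\log m}} .
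$$

### 4.3 Search over the likelihood set

An algorithm *approximates (1) within a factor $\alpha$* if it returns a feasible pair earning at least $1/\alpha$ times the optimum.

**Theorem 7.** For $\mathcal C=E_t$, problem (1) can be approximated within a factor $K$ by solving $N$ convex programs. For every fixed $\varepsilon\in(0,1)$, approximating it within $K^{1-\varepsilon}$ is NP-hard. This holds in the standard case with $N=K$, on histories that CB-MNL itself generates with probability $1-o(1)$.

The hardness persists if a ridge term $\frac\lambda2\|\theta\|^2$ is added to the loss and $\beta$ is any number in $[1+\lambda S^2/2,\,K^a]$, for a fixed $a\ge2$.

When $N=K$, it is optimal to offer everything. The difficulty therefore lies entirely in the search over the convex set. The reduction uses rounds without a purchase to prevent adjacent vertices of a graph from both being attractive.

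### 4.4 Search over an ellipsoid

**Theorem 8.** Consider the standard case with $\mathcal C=\{\hat\theta+Av:v\in\mathbb B\}$, for any center $\hat\theta$ and matrix $A$.

(a) For every integer $n\ge1$, a deterministic algorithm approximates (1) within $K^{2/\sqrt n}$ using $N^n+1$ solver calls.

(b) Let $\varepsilon\in(0,1)$ and $L=\log(4K/\varepsilon)$. A randomized algorithm attains $1-\varepsilon$ times the optimum, with probability at least $1/2$, in time

$$
\operatorname{poly}(N,d)\cdot\exp\Big(C\,\frac{L^2}{\varepsilon}\Big(1+\frac{\log(N/K)}{\varepsilon}\Big)\Big).
$$

(c) Solving (1) is NP-hard even for $\mathcal C=\mathbb B$, which is the first round of CB-MNL with $S=1$. For $N=2K$, the exponent $L^2/\varepsilon^2$ in (b) cannot be replaced by $o(L^2/\varepsilon^2)$ under the randomized Gap Exponential Time Hypothesis (Gap-ETH).

The size of the ellipsoid appears in neither (a) nor (b). At the optimum, no single item can be made to outweigh the whole assortment. Items with wide confidence intervals and non-negligible choice probability must therefore point almost in the optimal direction, and a few of them suffice to locate it.

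## 5. Conclusion and discussion

A convex confidence set does not make optimistic parameter search tractable. Over the likelihood set, no efficient method improves substantially on optimizing one item at a time, and ellipsoids are provably easier. A relaxation with few vertices that stays narrow in the item directions gives exact, efficient search with only a constant loss in regret.

These results concern the cost of single-parameter optimism. They do not improve the minimax rate over all policies, and Theorem 6 applies only to polytopes containing $E_t$. The lower bound in Theorem 8(c) is proved at $\varepsilon\asymp(\log K)/\sqrt K$. It leaves open whether ellipsoidal search takes polynomial time for each fixed $\varepsilon$. Finally, as with CB-MNL, the per-round cost of Poly-MNL grows with $t$.

## Appendix

### A.1 Confidence sets: proof of Lemma 1

**(a)** Let $M_t$ be the average of $e^{\mathcal L_t(\theta_*)-\mathcal L_t(\theta)}$ over $\theta$ uniform in $\Theta$. This is a nonnegative martingale with $M_1=1$. By Ville's inequality, with probability at least $1-\delta$ we have $M_t\le1/\delta$ for all $t$.

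The loss $\mathcal L_t$ is $2T$-Lipschitz. For $\alpha=1/(4ST)$, the set $(1-\alpha)\hat\theta_t+\alpha\Theta\subseteq\Theta$ has relative volume $\alpha^d$. On it, $\mathcal L_t\le\mathcal L_t(\hat\theta_t)+1$. Hence

$$
\alpha^d\exp\big(\mathcal L_t(\theta_*)-\mathcal L_t(\hat\theta_t)-1\big)\le1/\delta,
$$

which is the claim.

**(b)** We have $u^\top F_s(\theta)u=\min_c\sum_i\mu_i(x_{s,i}^\top u-c)^2$. Changing each utility by at most $b$ changes each probability by a factor at most $e^{2b}$. Therefore

$$
\max_{i\in Q_s}|x_{s,i}^\top(\theta-\theta')|\le b\quad\Longrightarrow\quad F_s(\theta)\succeq e^{-2b}F_s(\theta').\tag{4}
$$

Let $D_s(\theta)\ge0$ be the remainder in the first-order expansion of the round-$s$ loss at $\hat\theta_t$. Since $\hat\theta_t$ minimizes $\mathcal L_t$ over $\Theta$, we have $\nabla\mathcal L_t(\hat\theta_t)^\top(\theta-\hat\theta_t)\ge0$ on $\Theta$. It follows that

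$$
\sum_{s<t}D_s(\theta)\le\beta\qquad\text{for }\theta\in E_t.\tag{5}
$$

For settled $s$, Taylor's theorem and (4) give $D_s(\theta)\ge\frac12e^{-2}\|\theta-\hat\theta_t\|^2_{F_s(\hat\theta_t)}$. Thus $\|\theta-\hat\theta_t\|_{V_t}^2\le4+2e^2\beta\le\gamma^2$.

**(c)** The remainder $D_s(\theta)$ equals the Kullback–Leibler divergence $\mathrm{KL}(\mu(Q_s,\hat\theta_t)\,\|\,\mu(Q_s,\theta))$. It therefore dominates $h_s^2(\hat\theta_t,\theta)$, where

$$
h_s^2(\theta,\theta')=\sum_{i\in Q_s\cup\{0\}}\Big(\sqrt{\mu_i(Q_s,\theta)}-\sqrt{\mu_i(Q_s,\theta')}\Big)^2 .
$$

Applying (5) to $\theta$ and to $\theta_*$, the triangle inequality gives $\sum_{s<t}h_s^2(\theta,\theta_*)\le4\beta$.

Put $\xi_i=\log(\mu_i(Q_s,\theta)/\mu_i(Q_s,\theta_*))$. Then $|\xi_i|\le4S$, and $\xi_i-x_{s,i}^\top(\theta-\theta_*)$ does not depend on $i$. Since $|e^{\xi/2}-1|\ge|\xi|/(2+|\xi|)$,

$$
h_s^2(\theta,\theta_*)\ge\frac{\sum_i\mu_i(Q_s,\theta_*)\,\xi_i^2}{(2+4S)^2}\ge\frac{\|\theta-\theta_*\|^2_{F_s(\theta_*)}}{36S^2}.
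$$

Hence $\|\theta-\theta_*\|_{G_t}^2\le4+144S^2\beta\le\gamma'^2$. ∎

### A.2 The polytope: proof of Lemma 2

**Size.** Consider the points of $\mathbb Z^k$ with norm at most $2\sqrt k$. The unit cubes centered at them have disjoint interiors and lie in a ball of radius $2.5\sqrt k$. That ball has volume at most $(2.5\sqrt{2\pi e})^k\le11^k$. There are at most $d$ blocks.

**Containment.** A vector of norm at most $\sqrt k$ supported on one block lies in a unit lattice cube of that block. All vertices of this cube have norm at most $2\sqrt k$. So $\operatorname{conv}\mathcal Z_k$ contains the ball of radius $\sqrt B$ in each block. For every $u$,

$$
\max_{z\in\mathcal Z_k}z^\top u\ge\sqrt B\max_b\|P_bu\|\ge\|u\|.\tag{6}
$$

This proves $\mathbb B\subseteq\operatorname{conv}\mathcal Z_k$.

**Widths.** We have $|u^\top Uz|\le2\sqrt B\max_b\|P_bU^\top u\|$ and $B\le2d/k$. If $\ell\ge d$ or $k=d$, this gives (2) for every $U$.

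Otherwise we use Lemma 2.2 of Dasgupta and Gupta (2003). For a uniform unit vector $v$, a projection $P$ of rank $k<d$ and $y>1$, it states that

$$
\Pr\big(\|Pv\|^2\ge yk/d\big)\le e^{k(1-y+\log y)/2}.
$$

The same bound then holds for smaller ranks, and it is at most $e^{-ky/4}$ when $y\ge6$. Take $y=6+4\ell/k$ and a union bound over the at most $Nd$ pairs of an item and a block. The failure probability is at most $Nde^{-\ell}=1/2$. Outside the failure event, $|u_i^\top Uz|\le\sqrt{8y}\,\|u_i\|\le\rho\|u_i\|$. ∎

### A.3 Bounds on prediction error: proof of Lemma 5

Drop the index $t$, and evaluate $\mu_i$ at $\theta_*$. Suppose that $c\ge1$, $0\le m_i\le c\mu_i$ for $i\in Q$, and $\sum_im_i\le\mu_0$. Writing $x_i=(x_i-\bar x)+\bar x$ gives

$$
\sum_{i\in Q}m_i\|x_i\|^2_{M^{-1}}\le2c\sum_{i\in Q}\mu_i\|x_i-\bar x\|^2_{M^{-1}}+2\mu_0\|\bar x\|^2_{M^{-1}}\le2c\operatorname{tr}(M^{-1}F).\tag{7}
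$$

Let $\tau=\mathrm{Rev}(Q,\theta_t)$ and $\Delta_i=x_i^\top(\theta_t-\theta_*)$. Each $i\in Q$ has $p_i\ge\tau$, since otherwise removing it would raise the revenue under $\theta_t$. Set $\pi_i=(p_i-\tau)e^{x_i^\top\theta_t}\ge0$. The definition of $\tau$ gives $\sum_i\pi_i=\tau\le1$. By Remark 1 and $\theta_*\in\Pi_t$,

$$
r_t\le\tau-\mathrm{Rev}(Q,\theta_*)=\mu_0\Big(\tau-\sum_{i\in Q}(p_i-\tau)e^{x_i^\top\theta_*}\Big)=\mu_0\sum_{i\in Q}\pi_i(1-e^{-\Delta_i})\le\mu_0.\tag{8}
$$

**(a)** For the given item $i$, we have $\mu_0=\mu_ie^{-x_i^\top\theta_*}\le\kappa\mu_i$. Apply (7) with $m_i=\mu_0$ and all other weights zero:

$$
r_t\le g^2\mu_0\|x_i\|^2_{M^{-1}}\le2\kappa g^2\operatorname{tr}(M^{-1}F).
$$

**(b)** Take $m_i=\mu_0\pi_i$. Since $|\Delta_i|\le1$, we have $m_i\le e\mu_i$. Then (8), Cauchy–Schwarz and (7) give

$$
r_t\le g\sum_im_i\|x_i\|_{M^{-1}}\le g\sqrt{2e\operatorname{tr}(M^{-1}F)}.
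$$

In both cases the trace can be truncated at one, because $r_t\le1$. ∎

### A.4 Regret calculation: proof of Theorem 3

Work on the event of Lemma 1(a), so that $\theta_*\in E_t\subseteq\Pi_t$ for all $t$. Call round $s$ *good* if $2\gamma'\|x_{s,i}\|_{G_s^{-1}}\le1$ for all $i\in Q_s$. Define

$$
J_t=S^{-2}I+\sum_{s<t\text{ good}}F_s .
$$

Suppose $s<t$ is good. By Lemma 1(c) and $G_t\succeq G_s$, we have $|x_{s,i}^\top(\theta-\theta_*)|\le1/2$ for all $\theta\in E_t$ and $i\in Q_s$. So $s$ is settled at time $t$, and (4) gives $F_s(\hat\theta_t)\succeq e^{-1}F_s$. Hence $V_t\succeq e^{-1}J_t$. Applying (3) to both $\theta_t$ and $\theta_*$ yields

$$
|x_{t,i}^\top(\theta_t-\theta_*)|\le\Gamma\|x_{t,i}\|_{J_t^{-1}},\qquad\Gamma=4\rho\gamma.
$$

Let $\phi_t^G=\min\{1,\operatorname{tr}(G_t^{-1}F_t)\}$, and define $\phi_t^J$ likewise. We use three facts: $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$; $\min\{1,x\}\le2\log(1+x)$ for $x\ge0$; and $\operatorname{tr}F_t\le1$. They give

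$$
\sum_t\phi_t^G\le2\log\frac{\det G_{T+1}}{\det G_1}\le2d\log(1+S^2T)\le2\beta.
$$

The same argument gives $\sum_{t\text{ good}}\phi_t^J\le2\beta$.

If $t$ is not good, Lemma 5(a) with $(M,g)=(G_t,2\gamma')$ gives $r_t\le8\kappa\gamma'^2\phi_t^G$. If $t$ is good, one of the two parts of Lemma 5 applies with $(M,g)=(J_t,\Gamma)$. Summing and using Cauchy–Schwarz,

$$
\mathbf R_T\le\Gamma\sqrt{4e\beta T}+2\beta\kappa\,(8\gamma'^2+2\Gamma^2).
$$

Substituting $\Gamma$ and $\gamma'$ proves the theorem. Corollary 4 follows from $\rho\le7\sqrt{1+1/\eta}$ and $\log11<2.4$. ∎

### A.5 The number of vertices: proof of Theorem 6

Write parameters as $(\theta_1,\theta')\in\mathbb R\times\mathbb R^{d-1}$. Construct $\mathcal Z_k$ in $\mathbb R^{d-1}$, with $B\le2d/k$ blocks. The catalogue has one safe item with attribute vector $0$, and the risky items

$$
x_z=\frac1{\sqrt2}\Big(1,\frac z{2\sqrt B}\Big),\qquad z\in\mathcal Z_k.
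$$

Set

$$
r=\sqrt{\beta d/T},\qquad \Delta=\frac r{12}\sqrt{k/\log m},\qquad\theta_*=(-\Delta,0).
$$

The condition on $T$ gives $r,\Delta\le1/2$. Each risky offer has regret at least $\Delta/8$. We show that every offer is risky on the event of Lemma 1(a). This gives $\mathbf R_T\ge T\Delta/8$, as claimed.

**The set $E_t$ contains a disc.** Let $x_s'$ be the last $d-1$ coordinates of the item offered in round $s$. The matrix $\sum_{s<t}x_s'x_s'^\top$ has trace at most $T/2$. So at least half of its eigenvalues are at most $T/(d-1)$.

Within the span of the corresponding eigenvectors, let $\mathcal U$ be the subspace orthogonal to $\nabla_{\theta'}\mathcal L_t(\theta_*)$. Then $\dim\mathcal U\ge(d-1)/2-1\ge d/4$. The logistic loss has second derivative at most $1/4$. Thus, for $u\in\mathcal U$ with $\|u\|\le r$,

$$
\mathcal L_t(-\Delta,u)\le\mathcal L_t(\theta_*)+\frac{r^2T}{8(d-1)}\le\mathcal L_t(\hat\theta_t)+\beta .
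$$

These points also lie in $\Theta$, so they belong to $E_t$.

**Some vertex favors a risky item.** Suppose, for a contradiction, that every risky item has utility at most zero at every vertex $v=(v_1,v')$. By (6), each vertex satisfies $\|v'\|\le-2\sqrt B\,v_1$. In particular, every nonzero vertex has $v_1<0$.

Let $\xi$ be a standard Gaussian vector in $\mathcal U$. The point $(-\Delta,r\xi/\|\xi\|)$ is a convex combination $\sum_v\alpha_vv$ of vertices, and $\sum_v\alpha_v|v_1|=\Delta$. Therefore

$$
r\|\xi\|=\sum_v\alpha_v\,\xi^\top v'\le\Delta\max_{v\ne0}\frac{\xi^\top v'}{|v_1|}.
$$

The maximum is over at most $m$ centered Gaussians, each with variance at most $4B$. Also $\mathbb E\|\xi\|\ge\sqrt{\dim\mathcal U/2}$. Taking expectations,

$$
r\sqrt{d/8}\le2\Delta\sqrt{2B\log m}\le4\Delta\sqrt{d\log m/k}=r\sqrt d/3,
$$

which is false. So some risky item has positive utility at some vertex, and (1) selects a risky item. ∎

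### A.6 The likelihood set: proof of Theorem 7

**Approximation.** Always $\mathrm{Rev}(Q,\theta)\le\sum_{i\in Q}\mathrm{Rev}(\{i\},\theta)$. So the best optimistic singleton is within a factor $K$ of the optimum. It is found by maximizing each $x_i^\top\theta$ over $E_t$.

**Hardness.** Zuckerman (2007) proves that, for every $\varepsilon'>0$, approximating the independence number $\alpha$ of an $n$-vertex graph within $n^{1-\varepsilon'}$ is NP-hard.

Given such a graph with $n$ large, set $d=N=K=S=n$, $b=a+1$ and $c=\lceil2(b+3)/\varepsilon\rceil$. Use the following history:

- for each vertex $i$, $n^c$ rounds in which all items have attribute vector $e_i$;
- for each edge $ij$, $n^{2c}$ rounds in which all items have attribute vector $(e_i+e_j)/2$.

In each of these rounds all items are offered, as (1) prescribes, and nothing is bought. In the final round, item $i$ has attribute vector $e_i/c$. The horizon is polynomial in $n$. For $\delta\ge1/T$, the threshold of Section 2.5 is $O(n\log n)$, so it lies in the stated range with $\lambda=0$.

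Put $w_i=e^{\theta_i/c}$. The final revenue is $W/(1+W)$, where $W=\sum_iw_i$. The unregularized loss is

$$
\mathcal L(\theta)=n^c\sum_i\log(1+nw_i^c)+n^{2c}\sum_{\text{edges }ij}\log\big(1+n(w_iw_j)^{c/2}\big).
$$

*Lower bound on the optimum.* For an independent set $I$, let $w_i=n^{-1-3/c}$ on $I$ and $w_i=n^{-4}$ elsewhere. Then $\|\theta\|\le4c\sqrt n\log n\le S$, and $w_iw_j\le n^{-5}$ on every edge. Since $c\ge8$,

$$
\mathcal L(\theta)\le n^{-1}+n^{3-c/2}\le2/n .
$$

The loss including the ridge term is thus at most $1+\lambda S^2/2\le\beta$. Losses are nonnegative, so $\theta\in E_t$. The optimal revenue is therefore at least $\frac12\alpha n^{-1-3/c}$.

*Probability of the history.* Let $\theta_*$ be the parameter just constructed for $I=\emptyset$. The stated history occurs with probability $e^{-\mathcal L(\theta_*)}\ge1-2/n$.

*Upper bound on the optimum.* The minimum loss is at most $\beta$. So every $\theta\in E_t$ has $\mathcal L(\theta)\le2\beta\le n^b$. Apply this to each term of $\mathcal L$, using $c\ge b$ and $e^x-1\le2x$ on $[0,1]$. We obtain

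$$
w_i\le n^{-1+b/c}\ \text{ for every vertex},\qquad\min\{w_i,w_j\}\le n^{-2+b/c}\ \text{ for every edge}.
$$

The vertices with $w_i>n^{-2+b/c}$ thus form an independent set. Hence $W\le(\alpha+1)n^{-1+b/c}\le2\alpha n^{-1+b/c}$.

The two bounds differ by a factor $4n^{(b+3)/c}\le4n^{\varepsilon/2}$. A $K^{1-\varepsilon}$-approximation of (1) would therefore approximate $\alpha$ within $4n^{1-\varepsilon/2}$. ∎

### A.7 Ellipsoids: proof of Theorem 8

Put $a_i=x_i^\top\hat\theta$, $y_i=A^\top x_i$ and $W_Q(v)=\sum_{i\in Q}e^{a_i+y_i^\top v}$. Let $W^*$ be the maximum over $|Q|\le K$ and $v\in\mathbb B$. A multiplicative approximation of $W^*$ gives at least as good an approximation of the revenue $W^*/(1+W^*)$. Both algorithms list candidates $v$, call the solver at each, and return the best pair.

**Structure of an optimum.** Fix a nonempty $Q$, and let $v^*$ maximize $W_Q$ on $\mathbb B$. Define

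$$
W=W_Q(v^*),\quad t_i=y_i^\top v^*,\quad q_i=\frac{e^{a_i+t_i}}W,\quad\bar y=\sum_{i\in Q}q_iy_i,\quad\nu=\|\bar y\|,\quad\Lambda=\sum_{i\in Q}q_i\|y_i\|.
$$

The *loss* of a candidate $v$ is $\log(W/W_Q(v))$. By convexity of $\log W_Q$, it is at most $\bar y^\top(v^*-v)$. The loss is nonnegative on $\mathbb B$, so $\bar y^\top v^*=\nu$.

It follows that the candidate $0$ has loss at most $\nu$. If $\nu>0$, then $v^*=\bar y/\nu$, and

$$
\text{the loss of }v\text{ is at most }\nu(1-v^\top v^*).\tag{9}
$$

Maximizing a single term of $W_Q$ shows that $e^{a_i+\|y_i\|}\le W$. Consequently

$$
\|y_i\|-t_i\le\log(1/q_i),\qquad\Lambda-\nu\le\sum_iq_i\log(1/q_i)\le\log K.\tag{10}
$$

**Part (a).** The candidates are $0$ and all normalized nonzero sums of $n$ vectors $y_i/\|y_i\|$, with repetition allowed. Let $Q$ be optimal. We may assume $\nu>0$. Put $\varrho=\nu/\Lambda\in(0,1]$. By (10), $\nu(1-\varrho)\le\varrho\log K$.

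If $\varrho\le1/(1+\sqrt n)$, the candidate $0$ has loss at most $\nu\le(\log K)/\sqrt n$.

Otherwise, let $z$ be the mean of $n$ independent draws, each equal to $y_i/\|y_i\|$ with probability $q_i\|y_i\|/\Lambda$. Then

$$
\mathbb E\,z^\top v^*=\varrho,\qquad\mathbb E\|z\|^2=\varrho^2(1+x),\qquad\text{where }x=\frac{1-\varrho^2}{n\varrho^2}.
$$

Hence $\mathbb E[z^\top v^*-(1+x)^{-1/2}\|z\|]\ge0$. Some nonzero outcome therefore satisfies $z^\top v^*/\|z\|\ge(1+x)^{-1/2}\ge1-x/2$. By (9), its normalization has loss at most

$$
\frac{\nu x}2\le\frac{\log K}{n\varrho}\le\frac{2\log K}{\sqrt n}.
$$

**Part (b).** Set

$$
\eta=\frac\varepsilon2,\qquad H=\frac{136L^2}\varepsilon\Big(1+\frac{\log(N/K)}\varepsilon\Big).
$$

We use two proposal distributions on $[N]$: the uniform one, and $\pi_i\propto e^{a_i}$. The candidates are:

- the point $0$ and the directions $y_i/\|y_i\|$;
- for each proposal and each $n\le136L^2/\varepsilon^2$, a batch of $\lceil4e^{2H}\rceil$ normalized sums, each of $n$ independently drawn vectors $y_i$.

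The running time is as stated.

For the analysis, let $(Q,v^*)$ maximize $\log W_Q(v)-\eta|Q|/K$ over nonempty feasible $Q$ and $v\in\mathbb B$. Then $W\ge e^{-\eta}W^*$. Removing an item cannot improve this objective, so

$$
q_i\ge1-e^{-\eta/K}\ge\varepsilon/(4K).
$$

Now (10) gives $\|y_i\|-t_i\le L$ on $Q$, and $\Lambda\le\nu+L$. It suffices to find a candidate with loss at most $\eta$.

If $\nu\le\eta$, the candidate $0$ works. If $\nu>\eta$ and some $i\in Q$ has $\|y_i\|\ge\nu L/\eta$, then $y_i/\|y_i\|$ works by (9).

In the remaining case, let $\perp$ denote projection orthogonal to $v^*$. For $i\sim q$,

$$
\mathbb E\,t_i=\nu,\qquad\mathbb E\,t_i^2\le\frac{\Lambda\nu L}\eta,\qquad\mathbb E\|y_i^\perp\|^2=\mathbb E(\|y_i\|-t_i)(\|y_i\|+t_i)\le2L\Lambda.
$$

Take $n=\lceil16(L/\eta)(1+L/\nu)\rceil$. Since $\nu>\eta$, we have $n\le17(L/\eta)(1+L/\nu)\le136L^2/\varepsilon^2$.

Let $z$ be the mean of $n$ independent draws of $y_i$ under $q$. By Chebyshev's inequality, $z^\top v^*\ge\nu/2$ with probability at least $3/4$. By Markov's inequality, $\|z^\perp\|^2\le\nu\eta/2$ with probability at least $3/4$. When both hold,

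$$
1-\frac{z^\top v^*}{\|z\|}\le\frac{\|z^\perp\|^2}{2(z^\top v^*)^2}\le\frac\eta\nu .
$$

By (9), a sample from $q^{\otimes n}$ succeeds with probability at least $1/2$.

It remains to replace $q$ by a proposal. Comparing with the top $K$ items at $v=0$ gives $\sum_{j\le N}e^{a_j}\le(N/K)W^*$. Hence

$$
\mathrm{KL}(q\,\|\,\pi)=\nu+\log\frac{\sum_je^{a_j}}W\le2\nu+\log\frac NK,\qquad\mathrm{KL}(q\,\|\,\mathrm{unif})\le\log N\le L+\log\frac NK.
$$

So one of the proposals has divergence $D\le2\min\{\nu,L\}+\log(N/K)$. Using $(1+L/\nu)\min\{\nu,L\}\le2L$ and $1+L/\nu\le2L/\eta$, we obtain

$$
nD\le\frac{17L}\eta\Big(4L+\frac{2L}\eta\log\frac NK\Big)=H.
$$

Let $s$ be the success probability under that proposal. Data processing gives $nD\ge\frac12\log(1/s)-\log2$, so $s\ge\frac14e^{-2H}$. The corresponding batch therefore contains a successful candidate with probability at least $1-1/e$.

**Part (c).** Gap-ETH asserts that distinguishing satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates a fixed fraction of the clauses takes time $2^{\Omega(n)}$ (Dinur, 2016; Manurangsi and Raghavendra, 2017).

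We use the following consequence of the PCP theorem (Arora et al., 1998) and the linear-size reductions of Papadimitriou and Yannakakis (1991). There are constants $D$ and $\zeta>0$ such that approximating Max-Cut within $1+\zeta$, on $n$-vertex multigraphs with degrees in $[1,D]$, is NP-hard. Under Gap-ETH, it takes time $2^{\Omega(n)}$.

Orient the edges of such a graph. Let $b_j$ be the signed incidence vector of vertex $j$, divided by $\sqrt D$. Then $\|b_j\|\le1$ and $\sum_j(b_j^\top v)^2\le2$ on $\mathbb B$. Moreover,

$$
h:=\max_{v\in\mathbb B}\sum_j|b_j^\top v|=\max_{s\in\{\pm1\}^n}\Big\|\sum_js_jb_j\Big\|=2\sqrt{\mathrm{MaxCut}/D}=\Theta(\sqrt n).
$$

Take $K=n$ and $2n$ items with $y=\pm\sigma b_j$ and a common offset $a_0$. For each $v$, the best assortment contains the better sign of each pair. For $x\in[0,1]$ we have $0\le e^{\sigma x}-1-\sigma x\le e^\sigma x^2$. Therefore

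$$
n+\sigma h\le e^{-a_0}W^*\le n+\sigma h+2e^\sigma.\tag{11}
$$

First let $a_0=0$ and $\sigma=1$. This is (1) with attributes $\pm b_j$ and $\mathcal C=\mathbb B$. By (11), its value determines $h$ within an additive constant. This proves NP-hardness.

Next let $a_0=-\log n$ and $\sigma=\frac14\log n$. This instance is realized by attributes $(1,\pm b_j)/\sqrt2$ and the ellipsoid $\{\sqrt2(a_0,\sigma v):v\in\mathbb B\}$. By (11),

$$
W^*=1+\sigma h/n+O(n^{-3/4}).
$$

A $(1-\varepsilon)$-approximation of the revenue determines $W^*$ within $O(\varepsilon)$. Take $\varepsilon=c_0\sigma/\sqrt n$ for a sufficiently small constant $c_0$. Such an approximation then determines Max-Cut within $1+\zeta$ for large $n$. Here $L^2/\varepsilon^2=\Theta(n)$, so an exponent $o(L^2/\varepsilon^2)$ would contradict Gap-ETH. ∎
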